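\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\floor}[1]{\left\lfloor#1\right\rfloor}
\newcommand{\ceil}[1]{\left\lceil#1\right\rceil}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\title{Simplifying Optimal Gradient Coding Using Telescoping Sums}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When a gradient is computed on a cluster, redundant work lets the master
proceed without its slowest machines, the \emph{stragglers}. Halbawi,
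Azizan-Ruhi, Salehi and Hassibi showed that if each of $n$ workers processes
$w$ out of $k$ data chunks, then a deterministic scheme recovers the gradient
from any $f=n-\floor{nw/k}+1$ workers, which is optimal, with a decoding vector
computable in $O(f^2)$ time. Their proof and its later variants rest on
polynomial interpolation. We prove the same theorem, for all parameters, with
the pigeonhole principle and one telescoping sum. The encoding matrix is read
off a window sliding along the staircase $\floor{x/(k-w)}$, and no polynomials,
MDS codes or matrix inverses are needed. The argument also gives more: the
decoding vector is found in $O(f)$ time, the master only adds, subtracts and
divides by one integer, and for $w\le k/2$ all encoding coefficients lie in
$\{-1,0,1,2\}$.
\end{abstract}

\section{Introduction}
Large training sets are usually spread over many machines. Each machine
computes part of the gradient, and a master adds up the parts, so one slow
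machine holds up the whole iteration. Gradient coding, introduced by Tandon et
al.~\cite{Tandon}, addresses this by giving every machine several chunks of the
data. The machine returns a single linear combination of its partial gradients,
designed so that any large enough set of replies determines the full gradient.

A counting argument limits the number of stragglers that a given workload can
tolerate. The main result of Halbawi et al.~\cite{Halbawi} is that this limit
is attained for all parameters, by an explicit scheme with an efficient online
decoder. In this work we give a simpler proof of that result.

The idea is as follows. Let $G$ be the full gradient, and let $y_0,y_1,\dots$
be auxiliary weighted sums of the partial gradients. Some workers report a
difference $y_{i+1}-y_i$. The others report $y_i-bG$, each with its own integer
$b$. Two reports of the second kind, joined by an unbroken chain of reports of
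the first kind, reveal $G$, and the stragglers are too few to break every such
chain. It remains to choose the weights so that each report involves the right
number of chunks. A floor function does this.

\subsection{Related Work}
Tandon et al.~\cite{Tandon} proved the counting bound and gave two schemes with
as many chunks as workers. One is randomized. The other, fractional repetition,
tolerates $s$ stragglers by forming $s+1$ groups that each cover the data, so
that one group stays intact. It requires $s+1$ to divide the number of workers.
Charalambides et al.~\cite{Charalambides} and Ou-azzou et al.~\cite{Ouazzou}
removed this requirement while keeping $0/1$ coefficients, at the price of
unequal loads. Such coefficients cannot give the theorem of~\cite{Halbawi}: it
fails for them already with three workers holding two of three chunks, since
$(1,1,1)$ is not in the span of two $0/1$ vectors of weight two.

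The deterministic schemes we know that attain the bound without a divisibility
condition are algebraic. Halbawi et al.~\cite{Halbawi} build a balanced mask,
fill its columns with Reed--Solomon codewords, and invert a Vandermonde matrix.
Raviv et al.~\cite{Raviv} use cyclic MDS codes, and Ye and Abbe~\cite{YeAbbe}
use real polynomials. The simplest proof known to us is the form of this
argument given by Jahani-Nezhad and Maddah-Ali~\cite{Jahani}, applied to a
cyclic placement. One checks that every chunk has enough holders, attaches to
each chunk a polynomial vanishing at the other workers, normalizes these
polynomials at a common point, and decodes by Lagrange interpolation.

Our proof borrows the use of the pigeonhole principle from fractional
repetition, and the wrapping of consecutive blocks around a cycle from the
placements in~\cite{Tandon,Halbawi}. For $n=k=3$ and $w=2$, our matrix is the
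opening example of~\cite{Tandon}, up to scaling rows and reordering. The
decoding step can be viewed as finding an unbalanced cycle in a gain
graph~\cite{Zaslavsky}, although no result of that theory is used. To our
knowledge, the staircase construction is new.

\subsection{Statement of Contributions}
\begin{enumerate}
\item We prove the theorem of~\cite{Halbawi} without interpolation or any
other source of invertible submatrices. There is no separate placement step,
and no distinction between $k\mid nw$ and $k\nmid nw$. The whole argument is
Sections~\ref{sec:matrix}, \ref{sec:weights} and~\ref{sec:identity}, and it
cites no result.
\item The identity that proves correctness is itself the decoder. It takes
$O(f)$ time, compared with $O(f^2)$ in~\cite{Halbawi} and $O(f\log^2 f)$ by
fast interpolation~\cite{Jahani}.
\item The encoding coefficients are integers bounded in terms of the load
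$w/k$ alone, and the decoding coefficients have absolute value at most $1$.
\end{enumerate}

Section~\ref{sec:prelim} states the theorem, Section~\ref{sec:construction}
constructs the code, and Section~\ref{sec:decoding} decodes it.
Section~\ref{sec:time} returns to the delay model of~\cite{Halbawi}, and
Section~\ref{sec:conclusion} concludes. The appendix proves two supplementary
propositions that the theorem does not need.

\section{Preliminaries}\label{sec:prelim}
\subsection{Problem Setup}
There are $n$ workers and $k$ data chunks. Chunk $j$ has a partial gradient
$g_j\in\RR^p$, and the master wants $g_0+\dots+g_{k-1}$. Let $g$ be the
$k\times p$ matrix with rows $g_j$ and let $\one$ be the all-one row vector of
length $k$, so that the target is $\one g$.

A scheme is given by an $n\times k$ \emph{encoding matrix} $\B$. Each worker
owns one row and returns the product of that row with $g$. The \emph{weight}
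of the row, meaning its number of nonzero entries, is the number of chunks
that the worker must process. For a set $\F$ of returning workers, let $\B_\F$
consist of their rows. A \emph{decoding vector} for $\F$ is a row vector
$\ba_\F$ with $\ba_\F\B_\F=\one$. Applying it to the replies $\B_\F g$ gives
the full gradient.

\subsection{Computational Trade-offs}
Suppose that every row has weight $w$, and put
\begin{equation}
d=\floor{\frac{nw}{k}}.
\end{equation}
The matrix has $nw$ nonzero entries, so some column has at most $d$. If the
corresponding workers all straggle, no reply depends on that chunk. Hence at
most $d-1$ stragglers can be tolerated~\cite{Tandon}; in particular, no scheme
exists unless $nw\ge k$. The following theorem says that this bound is always
attained.

\begin{thm}\label{thm:main}
Let $n,k,w$ be positive integers with $w\le k\le nw$, and let $f=n-d+1$. There
is an explicit matrix $\B\in\ZZ^{n\times k}$ such that:
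\begin{enumerate}
\item every row of $\B$ has weight exactly $w$;
\item every set $\F$ of $f$ workers has a decoding vector, which can be
computed from $\F$ in $O(f)$ time and space.
\end{enumerate}
\end{thm}

Halbawi et al.\ prove this with complex entries and $O(f^2)$ time. As in their
paper, arithmetic operations and table lookups have unit cost, and the time
refers to finding $\ba_\F$.

\section{Code Construction}\label{sec:construction}
\subsection{Building the Encoding Matrix from a Staircase}\label{sec:matrix}
If $w=k$, the all-one matrix proves the theorem. Otherwise $z=k-w$ and $m=n-d$
are positive, and the inequality $dk\le nw$ reads
\begin{equation}\label{eqn:budget}
dz\le mw.
\end{equation}

For an integer $x$, let $\be_x\in\ZZ^k$ be the unit row vector with its $1$ in
position $x \bmod k$. We view the staircase $\floor{x/z}$ through a window of
length $k$ that advances $w$ places at a time:
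\begin{equation}
\bv_i=\sum_{iw\,\le\,x\,<\,iw+k}\floor{\frac{x}{z}}\be_x,
\qquad i=0,\dots,m-1.
\end{equation}
Each of the $k$ positions occurs exactly once in this sum.
By~\eqref{eqn:budget}, for each $b=0,\dots,d$ there is an index
$i_b\in\{0,\dots,m-1\}$ with
\begin{equation}\label{eqn:index}
i_b\,w\le bz\le (i_b+1)\,w.
\end{equation}
We take the least one, $i_b=\max\{0,\ceil{bz/w}-1\}$. The rows of $\B$ are
\begin{align}
\text{the \emph{links}}\quad \bL_i&=\bv_{i+1}-\bv_i, && 0\le i<m-1,\\
\text{the \emph{anchors}}\quad \bA_b&=\bv_{i_b}-b\,\one, && 0\le b\le d.
\end{align}
This makes $(m-1)+(d+1)=n$ rows.

\subsection{Row Weights}\label{sec:weights}
When the window advances, each of its first $w$ points $x$ is replaced by
$x+k$, which has the same position. Thus
\begin{equation}\label{eqn:link}
\bL_i=\sum_{iw\,\le\,x\,<\,(i+1)w}
\left(\floor{\frac{x+k}{z}}-\floor{\frac{x}{z}}\right)\be_x .
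\end{equation}
These $w$ coefficients are positive because $k\ge z$, so a link has weight $w$.

The entries of $\bA_b$ are the numbers $\floor{x/z}-b$ for $x$ in window $i_b$.
Such a number vanishes exactly when $bz\le x<bz+z$. By~\eqref{eqn:index} and
$w+z=k$, all $z$ of these points lie in the window. So an anchor has weight
$k-z=w$. This proves part~1 of Theorem~\ref{thm:main}.

\section{Efficient Online Decoding}\label{sec:decoding}
\subsection{The Decoding Identity}\label{sec:identity}
Think of the windows $0,\dots,m-1$ as the vertices of a path, with the link
$\bL_i$ joining $i$ to $i+1$ and the anchor $\bA_b$ sitting at $i_b$. Suppose
that $\ell$ of the $d-1$ stragglers are links. Their removal cuts the path into
$\ell+1$ segments, while
\[
(d+1)-(d-1-\ell)=\ell+2
\]
anchors survive. Hence two surviving anchors $\bA_b$ and $\bA_c$, with $b<c$
and so $i_b\le i_c$, sit in the same segment. The links between them all
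survive, and they add up to $\bv_{i_c}-\bv_{i_b}$. Therefore
\begin{equation}\label{eqn:decode}
\boxed{\ \bA_b+\sum_{i_b\le i<i_c}\bL_i-\bA_c=(c-b)\,\one\ }
\end{equation}
and division by $c-b$ gives a decoding vector.

To find $b$ and $c$, mark the surviving links and number the segments in one
pass along the path, which has $m=f-1$ vertices. Then enter the surviving
anchors in a table indexed by segment until two collide. This takes $O(f)$ time
and space, and completes the proof of Theorem~\ref{thm:main}. \hfill$\square$

\subsection{Examples and Further Properties}
Let $n=k=5$ and $w=2$, so that $d=2$ and $z=m=3$. The staircase begins
$0,0,0,1,1,1,2,2,2$, and the windows starting at $0$, $2$ and $4$ give
\[
\bv_0=(0,0,0,1,1),\qquad \bv_1=(1,2,0,1,1),\qquad \bv_2=(1,2,2,2,1).
\]
Here $i_b=b$, and
\[
\B=\begin{bmatrix}\bL_0\\ \bL_1\\ \bA_0\\ \bA_1\\ \bA_2\end{bmatrix}
=\left[\begin{array}{rrrrr}
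1&2&0&0&0\\
0&0&2&1&0\\
0&0&0&1&1\\
0&1&-1&0&0\\
-1&0&0&0&-1
\end{array}\right].
\]
Any one straggler is avoided by one of the identities
\[
\bA_0+\bL_0-\bA_1=\one,\qquad
\bA_1+\bL_1-\bA_2=\one,\qquad
\bA_0+\bL_0+\bL_1-\bA_2=2\cdot\one .
\]

The running example of~\cite{Halbawi} has $n=8$, $k=4$, $w=3$ and $f=3$. In
that case $\bv_0=(0,1,2,3)$ and $\bv_1=(4,5,6,3)$. The only link is
$(4,4,4,0)$. The anchors are $\bv_0-b\one$ for $b=0,1,2,3$ and $\bv_1-b\one$
for $b=4,5,6$. Any three rows include either two anchors at the same window, or
the link and an anchor at each window.

The mask of~\cite{Halbawi} is designed to replicate the chunks as evenly as
possible. Our matrix has this property automatically, and its entries are
small. The proof is in the appendix.

\begin{prop}\label{prop:extra}
Let $w<k$. Every column of $\B$ has weight $d$ or $d+1$, and every entry has
absolute value at most $\ceil{k/(k-w)}$. If $w\le k/2$, all entries lie in
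$\{-1,0,1,2\}$.
\end{prop}

\begin{rem}
The entries of the decoding vector are $0$ and $\pm1/(c-b)$. If the replies are
perturbed, the resulting error in the gradient is therefore at most the sum of
the errors in the replies, in any norm.
\end{rem}

\begin{rem}
As in~\cite{Halbawi}, the scheme chooses which chunks each worker holds. The
polynomial method also handles a placement fixed in advance~\cite{Jahani}. We
make no claim about that more general problem.
\end{rem}

\section{Analysis of Total Computation Time}\label{sec:time}
Halbawi et al.\ choose the load $\alpha=w/k$ by means of a model in which the
workers suffer independent Pareto delays, with $\Pr(T>t)=(t_0/t)^\xi$ for
$t\ge t_0$, where $t_0,\xi>0$. Our code has the same load and the same
threshold $f$ as theirs, so their estimate of the waiting time applies to it.
A short derivation is included in the appendix.

\begin{prop}[\cite{Halbawi}]\label{prop:delay}
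Fix $0<\alpha<1$, let $f=n-\floor{\alpha n}+1$, and let $T^{(f)}$ be the
$f^{\text{th}}$ smallest of the $n$ delays. Then
$\mathbb{E}[T^{(f)}]\to t_0\alpha^{-1/\xi}$ as $n\to\infty$.
\end{prop}

With $N$ data points costing $c_g$ each, the expected time per iteration in
this model is about $t_0\alpha^{-1/\xi}+c_gN\alpha$, plus the time needed to
find the decoding vector. That last term is now linear in $f$ instead of
quadratic.

\section{Conclusion}\label{sec:conclusion}
Optimal gradient codes with equal loads exist for an elementary reason. Sliding
a window along a staircase changes exactly $w$ entries, and subtracting the
height of a step inside the window leaves exactly $w$ nonzero entries. Any $f$
of the resulting rows contain a chain that telescopes to a nonzero multiple of
the all-one vector. This proves the theorem of Halbawi et al.\ for all
parameters, with integer coefficients and a linear-time decoder.

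\section{Appendix}
\subsection{Proof of Proposition~\ref{prop:extra}}
By Section~\ref{sec:weights}, column $j$ has one nonzero link entry for each
$x\equiv j\pmod k$ in $[0,(m-1)w)$, and one zero anchor entry for each such $x$
in $[0,(d+1)z)$. The second interval is longer than the first by
\[
(d+1)z-(m-1)w=(d+1)k-nw\in\{1,\dots,k\},
\]
so it contains either no additional such $x$ or exactly one. As there are $d+1$
anchors, the column has weight $d+1$ or $d$.

By~\eqref{eqn:link}, the entries of a link lie between $0$ and $\ceil{k/z}$.
Window $i_b$ consists of the step $[bz,bz+z)$ and $w$ further points, so its
points satisfy $bz-w\le x\le bz+z-1+w$. The entries of $\bA_b$ therefore have
absolute value at most $\ceil{w/z}=\ceil{k/z}-1$. Finally, $w\le k/2$ gives
$\ceil{k/z}=2$. \hfill$\square$

\subsection{Proof of Proposition~\ref{prop:delay}}
The variables $\xi\log(T/t_0)$ are independent standard exponentials. By
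R\'enyi's representation~\cite{Renyi}, the $f^{\text{th}}$ smallest of $n$ such
variables is distributed as $\sum_{i=n-f+1}^{n}E_i/i$, where the $E_i$ are
again independent standard exponentials. Put $d=n-f+1=\floor{\alpha n}$. Since
$\mathbb{E}[e^{\theta E_i}]=(1-\theta)^{-1}$ for $\theta<1$, for large $n$ we
have
\[
\mathbb{E}[T^{(f)}]
=t_0\prod_{i=d}^{n}\left(1-\frac{1}{\xi i}\right)^{-1}
=t_0\exp\left(\frac1\xi\log\frac nd+O\!\left(\frac1d\right)\right).
\]
The right-hand side tends to $t_0\alpha^{-1/\xi}$. \hfill$\square$

\end{document}
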